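# Optimal Rates for Mean-Field Consistency Iterations in LQ Stackelberg Games with Random Coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** The extended Lagrange multiplier method reduces a mean-field linear-quadratic Stackelberg game to a fixed-point equation for deterministic means and multipliers. We determine how fast this equation can be solved when each step solves the forward-backward system exactly, with these quantities frozen, and observes only expectations. For bounded random matrix coefficients and definite weights, on any horizon, the best worst-case error after $N$ steps is $N^{-(1/2+o(1))N}$. It is $N^{-(1+o(1))N}$ if neither the controls nor the mean state enter the diffusion, and only $e^{-\Theta(N)}$ for operator-valued coefficients. The superlinear rates are attained by GMRES, preconditioned with a same-time sensitivity matrix that is supplied to the method. Without this matrix, a randomized method needs at most a constant factor more steps. The lower bounds hold for all randomized update rules, already for scalar games.

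## 1. Introduction

In a Stackelberg game, one player announces a strategy and the other optimizes against it. For stochastic linear-quadratic (LQ) models, Yong [20] described the open-loop equilibrium by a forward-backward stochastic differential equation (FBSDE). Riccati equations solve the underlying control problems when the coefficients are random [14], and also when mean-field terms are present and the coefficients are deterministic [21].

When both features occur together, the equation for the mean no longer closes. Xiong and Xu [18] addressed this by freezing the mean and attaching an extended Lagrange multiplier to it. Wei, Yong and Yu [16] instead treated mean-field terms as operator coefficients, and Wei and Yong [15] recently developed a feedback theory in that setting. Yang, Xiong and Wang [19] carried the multiplier method over to Stackelberg games and formulated the leader's problem with operator-valued coefficients. Their Deep FBSDE Picard Solver alternates between solving a frozen FBSDE and updating the means and multipliers.

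However, it has not been known how many such updates are needed. Under an assumption on the dual errors, [19, Proposition 4.3] bounds the consistency violation by a multiple of the inverse penalty. The penalty grows at most geometrically, so this bound decays at best geometrically. Contraction arguments for Picard schemes typically require a short horizon or weak coupling [2], [19, Remark 3.12], and longer horizons are handled by continuation [4]. We know of no lower bound for the consistency iteration.

Numerical linear algebra suggests what to look for. Krylov methods converge superlinearly for compact perturbations of the identity [17, 10]. For general matrices, geometric convergence is optimal [11], even with randomization [6, 13]; see also [3]. These results do not say which equations a game can produce. In particular, when a control enters the diffusion, the consistency equation passes through an Itô integral, which is not compact.

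The contributions of this paper are the following.

- We show that, for bounded matrix coefficients, the consistency map of the whole game is, up to a constant term, a multiplication operator plus a Hilbert–Schmidt operator. The proof uses no Riccati equation for either player. It yields superlinear convergence on every horizon.
- We construct scalar games whose consistency map contains a prescribed matrix exactly, and deduce matching lower bounds for all randomized updates that observe only expectations.

The resulting numbers of rounds for accuracy $\varepsilon\to0$, in the model of Section 2, are as follows.

| Coefficients | Optimal number of rounds |
|---|---|
| matrices; no control or mean state in the diffusion | $(1+o(1))\log(1/\varepsilon)/\log\log(1/\varepsilon)$ |
| general matrices | $(2+o(1))\log(1/\varepsilon)/\log\log(1/\varepsilon)$ |
| operators, as in [19] | $\Theta(\log(1/\varepsilon))$ |

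Thus geometric convergence cannot be improved under the operator hypotheses of [19], but it can be improved for the matrix game from which that paper starts.

Section 2 sets up the game and the iteration model. Section 3 gives the upper bounds, Section 4 the lower bounds, and Section 5 concludes. The proofs are in the two appendices.

## 2. Model and Preliminaries

### 2.1. Model

Let $W$ be a one-dimensional Brownian motion with augmented filtration $\mathbb F=(\mathcal F_t)$. All processes are progressively measurable. The follower ($i=1$) and the leader ($i=2$) choose square-integrable controls $u_i$ with values in $\mathbb R^{m_i}$. The state in $\mathbb R^n$ satisfies $X(0)=x$ and

$$
dX=(A_1X+A_2\mathbb EX+B_1u_1+B_2u_2+b)\,dt+(C_1X+C_2\mathbb EX+D_1u_1+D_2u_2+\sigma)\,dW. \tag{2.1}
$$

The costs are

$$
J_i=\mathbb E\Big[\int_0^T\big(\langle Q_iX,X\rangle+\langle\bar Q_i\mathbb EX,\mathbb EX\rangle+\langle R_iu_i,u_i\rangle+\langle\bar R_i\mathbb Eu_i,\mathbb Eu_i\rangle\big)dt+\langle G_iX(T),X(T)\rangle\Big].
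$$

The follower minimizes $J_1$ for each $u_2$, and the leader minimizes $J_2$ along this response. We write $(u_1^*,u_2^*)$ for the equilibrium.

Fix $n,m_1,m_2\ge1$, $T>0$ and $L\ge1$. Constants $c,C>0$ and $\rho\in(0,1)$ depend only on these numbers. We normalize $|x|+\|b\|+\|\sigma\|\le1$, with $L^2$ norms, and use the following assumptions.

**(H1)** $A_i,B_i,C_i,D_i$ are matrix processes of norm at most $L$.

**(H1′)** $A_i(t),B_i(t),C_i(t),D_i(t)$ are operators of norm at most $L$ between the corresponding spaces $L^2_{\mathcal F_t}$. They and their adjoints, denoted by $\top$, preserve progressive measurability.

**(H2)** The weights are random symmetric matrices, with $G_i$ being $\mathcal F_T$-measurable, such that $0\le Q_i,G_i\le LI$ and $L^{-1}I\le\bar Q_i,R_i,\bar R_i\le LI$.

Let $\mathfrak G_0$ be the class of games satisfying (H1′) and (H2), and $\mathfrak G_{1/2}$ the class satisfying (H1) and (H2). Let $\mathfrak G_1\subset\mathfrak G_{1/2}$ be the subclass with $C_2=D_1=D_2=0$.

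We freeze the means of both players at once. Put $p=4n+2m_1+m_2$. For

$$
z=(\beta,\beta',\tilde\lambda_1,\tilde\lambda_2,\lambda_1,\lambda_2,\lambda')\in\mathbb L^2:=L^2(0,T;\mathbb R^p),
$$

the *frozen system* is

$$
\begin{aligned}
&dX=(A_1X+A_2\beta+B_1u_1+B_2u_2+b)\,dt+(C_1X+C_2\beta+D_1u_1+D_2u_2+\sigma)\,dW,\\
&d\Psi=(A_1\Psi+A_2\beta'+B_1v)\,dt+(C_1\Psi+C_2\beta'+D_1v)\,dW,\\
&dY_1=-(A_1^\top Y_1+C_1^\top Z_1+Q_1X+\tilde\lambda_1)\,dt+Z_1\,dW,\\
&dY_2=-(A_1^\top Y_2+C_1^\top Z_2+Q_2X+Q_1\Psi+\tilde\lambda_2)\,dt+Z_2\,dW,\\
&X(0)=x,\quad\Psi(0)=0,\quad Y_1(T)=G_1X(T),\quad Y_2(T)=G_2X(T)+G_1\Psi(T),\\
&R_iu_i+B_i^\top Y_i+D_i^\top Z_i+\lambda_i=0\ \ (i=1,2),\qquad R_1v+B_1^\top Y_2+D_1^\top Z_2+\lambda'=0.
\end{aligned}\tag{2.2}
$$

The equations for $(X,Y_1,Z_1,u_1)$ are those of Problem (F-1) in [19]. The process $v$ is the leader's multiplier for the follower's stationarity condition. Collect the means of the solution in

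$$
\mu=\big(\mathbb E[A_2^\top Y_2+C_2^\top Z_2],\ \mathbb E[A_2^\top Y_1+C_2^\top Z_1],\ \mathbb E\Psi,\ \mathbb EX,\ \mathbb Ev,\ \mathbb Eu_2,\ \mathbb Eu_1\big).
$$

With $\hat Q_i=\mathbb E\bar Q_i$ and $\hat R_i=\mathbb E\bar R_i$, the *consistency map* is

$$
F(z)=\mathcal T\mu:=\big(\mu_4,\ \mu_3,\ \mu_2+\hat Q_1\mu_4,\ \mu_1+\hat Q_1\mu_3+\hat Q_2\mu_4,\ \hat R_1\mu_7,\ \hat R_2\mu_6,\ \hat R_1\mu_5\big).
$$

The operator $\mathcal T$ is self-adjoint, and $\|\mathcal T\|+\|\mathcal T^{-1}\|\le C$. If $u_i^z$ are the controls in (2.2), the error of $z$ is

$$
\mathcal E(z)=\|u_1^z-u_1^*\|+\|u_2^z-u_2^*\|.
$$

**Problem (MFC).** Make $\mathcal E(z)$ small using few rounds of evaluations of $F$.

An *$(N,q)$-method* for $\mathfrak G_\theta$ runs $N$ rounds, evaluates $F$ at up to $q$ points in each round, and returns a point $z$. It is given $\hat Q_i$ and $\hat R_i$. If $\theta>0$, it is also given the matrix function $M$ of Theorem 3.1 below. Its choices are arbitrary Borel functions of these data, the earlier answers and a random seed. Set

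$$
e_{N,q}(\mathfrak G_\theta)=\inf_{\text{methods}}\ \sup_{\text{games in }\mathfrak G_\theta}\ \mathbb E_{\rm seed}\,\mathcal E(z).
$$

This idealizes the outer loop of [19]: training on the frozen FBSDE becomes an exact solve, and sample averages become expectations. Damped Picard, dual ascent, Anderson and learned updates are all allowed. Methods that inspect sample paths or coefficients in other ways are not covered.

### 2.2. Preliminaries

**Lemma 2.1.** *For a game in $\mathfrak G_0$, system (2.2) is uniquely solvable and $F(z)=F(0)+\mathcal Sz$, where*

$$
\|F(0)\|+\|\mathcal S\|+\|(I-\mathcal S)^{-1}\|\le C.
$$

*The fixed point $z^*$ of $F$ gives the unique equilibrium, and $\mathcal E(z)\le C\|F(z)-z\|$.*

We write $s_j(K)$ for the singular values of $K$ and $\|K\|_{\rm HS}$ for its Hilbert–Schmidt norm. Two published estimates will be used.

**(E1)** (Matsaev's weak-type inequality; see [7, Chapter III].) If a kernel $k(t,s)$ defines an operator of trace norm $\nu$ on $\mathbb L^2$, then the operator with kernel $\mathbf 1_{s<t}k(t,s)$ has singular values $s_j\le C\nu/j$.

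**(E2)** ([5, Theorem II.13].) For an $m\times q$ standard Gaussian matrix with $m\ge q$, each of the events $s_{\max}>\sqrt m+\sqrt q+t$ and $s_{\min}<\sqrt m-\sqrt q-t$ has probability at most $e^{-t^2/2}$.

## 3. Upper Bounds for the Problem (MFC)

### 3.1. Structure of the Consistency Map

The first result separates the same-time effect of an input from its effect at other times. Let $r_l$ be the Rademacher functions on $[0,T]$.

**Theorem 3.1.** *Let $\theta\in\{1/2,1\}$ and consider a game in $\mathfrak G_\theta$. There is a unique decomposition $\mathcal S=M+K$, with $M$ a multiplication by a bounded matrix function and $K$ compact. It satisfies $Mz=\lim_l r_l\mathcal S(r_lz)$ and*

$$
\|M\|+\|(I-M)^{-1}\|+\|K\|_{\rm HS}\le C,\qquad s_j(K)\le Cj^{-\theta}.
$$

*For $\theta=1$, $M$ acts as $-\hat R_i\mathbb E[R_i^{-1}]$ on $\lambda_i$, as $-\hat R_1\mathbb E[R_1^{-1}]$ on $\lambda'$, and as zero on the other components.*

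The proof turns (2.2) into a least-squares problem, in the spirit of the optimal control method of Ma and Yong [9]. Orthogonality of nested projections then replaces estimates on Riccati equations.

### 3.2. Solving the Problem (MFC)

The following bound for GMRES is essentially due to Moret [10]. We include its short proof in Appendix A.

**Lemma 3.2.** *Let $\mathcal A=I-K'$ be invertible, with $K'$ compact. Given $r$, GMRES uses at most $N$ products with $\mathcal A$ to find $\xi$ with*

$$
\|r-\mathcal A\xi\|\le\|r\|\,\|\mathcal A^{-1}\|^N\prod_{j=1}^Ns_j(K').
$$

We apply it to $(I-\mathcal S)(I-M)^{-1}$. For operator coefficients we use a symmetry of the game instead.

**Theorem 3.3.** *For every $N\ge1$ there is a deterministic $(N,1)$-method whose output satisfies*

$$
\|F(z)-z\|\le(CN^{-\theta})^N\ \text{ on }\mathfrak G_\theta\ \ (\theta=\tfrac12,1),\qquad\|F(z)-z\|\le C\rho^N\ \text{ on }\mathfrak G_0.
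$$

The matrix $M$ is explicit on $\mathfrak G_1$. On $\mathfrak G_{1/2}$ it can be estimated by random-sign probing [1] within flexible GMRES [12].

**Proposition 3.4.** *For every $N\ge1$ and $\delta\in(0,1)$ there is a randomized method for $\mathfrak G_{1/2}$ that is not given $M$, evaluates $F$ at most $1+(p+1)N$ times, and achieves $\|F(z)-z\|\le(CN^{-1/2})^N$ with probability at least $1-\delta$.*

## 4. Lower Bounds for the Problem (MFC)

### 4.1. Construction of the Hard Games

We use scalar games with

$$
x=0,\quad A_2=C_1=C_2=B_1=D_1=Q_1=Q_2=G_1=0,\quad G_2=\bar Q_i=R_i=\bar R_i=1.
$$

Write $B=B_2$ and $D=D_2$, and take $b=Bf$ and $\sigma=Df$ for a deterministic function $f$. In higher dimensions, place the game in the first coordinates, keep $\bar Q_i,R_i,\bar R_i$ equal to the identity, and set all other new entries to zero.

In (2.2) we then have $\Psi=0$, $u_1=-\lambda_1$ and $v=-\lambda'$. Hence $F$ is determined by $\mathbb EX$ and $\mathbb Eu$ in the leader's system, written without the index 2:

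$$
\begin{aligned}
&dX=(A_1X+B(u+f))\,dt+D(u+f)\,dW,\qquad X(0)=0,\\
&dY=-(A_1^\top Y+\tilde\lambda)\,dt+Z\,dW,\qquad Y(T)=X(T),\qquad u=-\lambda-BY-DZ.
\end{aligned}\tag{4.1}
$$

For a $d\times d$ matrix $k$, put $\hat k=\begin{pmatrix}0&k^\top\\k&0\end{pmatrix}$. Given orthonormal functions $\phi_1,\dots,\phi_{2d}\in L^2(0,T)$, we let $\hat k$ act on their span and vanish on its orthogonal complement.

**Proposition 4.1.** *Let $\theta\in\{0,1/2,1\}$ and $d\ge1$. There are orthonormal functions $\phi_1,\dots,\phi_{2d}$, a number $\epsilon\in[cd^{-\theta},1]$ and a bounded self-adjoint operator $\mathcal G$ with the following properties.*

*(i) $\mathcal G\phi_j=g_1\phi_j$ for $j\le d$ and $\mathcal G\phi_j=g_2\phi_j$ for $j>d$, where $g_1,g_2\in[0,1]$.*

*(ii) For each $k$ with $\|k\|\le1/2$ there is a game in $\mathfrak G_\theta$ of the above form, with $f=\phi_{2d}$, in which $\mathbb EX$ does not depend on $k$ and*

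$$
\mathbb Eu=-\lambda+(\mathcal G+\epsilon\hat k)(\lambda-f)\qquad\text{for all }\lambda,\tilde\lambda. \tag{4.2}
$$

It is essential that (4.2) holds exactly, since even a tiny nonlinear remainder could reveal $k$ to a method with exact data. For $\theta=1$ we use Krivine's sine transformation [8]. For $\theta=1/2$ we add randomness that is orthogonal to all Wiener integrals.

### 4.2. The Optimal Rate

By (4.2), one evaluation of $F$ reveals no more than one product with $\hat k$. The next lemma limits the progress that such products allow. It uses the familiar principle that the unexplored corner of a random matrix remains random; compare [3].

**Lemma 4.2.** *Let $d\ge100q(N+1)$, $0<\epsilon\le1$, and $\Delta=\operatorname{diag}(a_1I_d,a_2I_d)$ with $a_1,a_2\in[1,2]$. Let $\mathbf e$ be the last basis vector of $\mathbb R^{2d}$, and let $8\sqrt d\,k$ be a standard Gaussian matrix. Suppose a deterministic procedure makes $N$ rounds of at most $q$ products with $\hat k$ and returns $\zeta$. Then, with probability at least $1-3(N+1)e^{-d/14}$,*

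$$
\|k\|\le\tfrac12\quad\text{and}\quad|(\Delta-\epsilon\hat k)\zeta-\mathbf e|\ge(\epsilon/41)^{N+1}.
$$

Combining these statements with Section 3 gives the main result.

**Theorem 4.3.** *For all $N,q\ge1$,*

$$
\big(c(qN)^{-\theta}\big)^{N+2}\le e_{N,q}(\mathfrak G_\theta)\le(CN^{-\theta})^N\quad(\theta=\tfrac12,1),\qquad c^{N+2}\le e_{N,q}(\mathfrak G_0)\le C\rho^N.
$$

*Moreover, every $(N,q)$-method has a game on which its error is at least the stated lower bound with probability at least $0.99$.*

For fixed $q$, taking logarithms gives the table in Section 1. The hard game above depends on $N$, but this is not needed for the exponent.

**Theorem 4.4.** *Let $\theta\in\{1/2,1\}$ and fix $q$. Suppose a method runs indefinitely, with at most $q$ evaluations per round, and returns $z_N$ after round $N$. Then there is a single game in $\mathfrak G_\theta$ on which, almost surely,*

$$
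\liminf_{N\to\infty}\frac{\log\mathcal E(z_N)}{N\log N}\ge-\theta.
$$

**Remark 4.5.** In the hard games the follower's response is zero, and (4.1) is the leader's relaxed system of [19, Theorem 3.13]. The lower bounds therefore apply to the follower-first order of [19], even if the follower's response is supplied exactly. They also show that the worst-case exponent of the two-level game is already that of a single player.

## 5. Conclusion

For definite mean-field LQ Stackelberg games, the optimal speed of a consistency iteration depends on how the coefficients act. General matrix coefficients require asymptotically twice as many rounds as those with no control or mean state in the diffusion. Operator coefficients rule out a uniform superlinear rate. These statements count exact frozen solves and leave aside the cost of each solve and the sampling error. We have not determined the exact exponent on $\mathfrak G_{1/2}$ when $M$ is withheld, or on the intermediate class with $D_1=D_2=0$ and general $C_2$.

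## Appendix A. The Proofs of the Upper Bounds

Let $\mathcal W$ be the Hilbert space of tuples $w=(y,a,\nu,u)$, where $y=(X,\Psi,Y_1,Y_2)$ satisfies $dy=a\,dt+\nu\,dW$ and $u=(u_1,u_2,v)$. The processes $Z_1,Z_2$ are the last two blocks of $\nu$. The norm is

$$
\|w\|^2=|y(0)|^2+\mathbb E\int_0^T|w(t)|^2dt,
$$

and it controls $\mathbb E\sup_t|y(t)|^2$. System (2.2) and the map $F$ can be written as

$$
\mathcal D_0w:=\big(H_0y(0),\,Hw,\,H_Ty(T)\big)=\mathcal Jz+g,\qquad F(z)=\mathcal Cw:=\mathbb E[\Gamma w].
$$

Here $\mathcal Jz=(0,Jz,0)$, and $g$ contains $x,b,\sigma$. The three components of $\mathcal D_0$ list the initial conditions, the equations on $(0,T)$ and the terminal conditions. Its target is the corresponding product of $L^2$ spaces. Under (H1), $H,J,\Gamma$ and $H_T$ act pointwise and are bounded by $C$.

**Proof of Lemma 2.1.** We show that $\mathcal D_0$ and $\mathcal D_1=\mathcal D_0-\mathcal J\mathcal C$ have inverses of norm at most $C$. The equation $\mathcal D_1w=g$ is (2.2) with $z$ replaced by $\mathcal Cw$.

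Write $\mathbf X=(X,X(T))$. Let $\mathcal L_i$ map $u_i$ to $\mathbf X$ in (2.1) when all other data vanish. The linear forward and backward equations are well posed [19, Lemmas 2.1 and 2.2]. By Itô's formula,

$$
\mathcal L_i^*(h,h_T)=B_i^\top Y+D_i^\top Z,
$$

where $(Y,Z)$ solves the adjoint mean-field equation with source $h$ and terminal value $h_T$. Put

$$
\mathcal Q_i\mathbf X=(Q_iX+\hat Q_i\mathbb EX,\ G_iX(T)),\qquad\mathcal R_iu=R_iu+\hat R_i\mathbb Eu.
$$

For arbitrary $g$, solve first the forward and then the backward equations in terms of the controls. The system becomes

$$
\begin{aligned}
&\mathbf X=\mathcal L_1u_1+\mathcal L_2u_2+h_0,&&\mathcal R_1u_1+\mathcal L_1^*\mathcal Q_1\mathbf X=h_1,\\
&\mathcal Hv+\mathcal L_1^*\mathcal Q_2\mathbf X=h_2,&&\mathcal R_2u_2+\mathcal L_2^*(\mathcal Q_2\mathbf X+\mathcal Q_1\mathcal L_1v)=h_3,
\end{aligned}
$$

where $\mathcal H=\mathcal R_1+\mathcal L_1^*\mathcal Q_1\mathcal L_1\ge L^{-1}I$ and $\|h_j\|\le C\|g\|$. Set $\tilde{\mathcal L}=\mathcal L_2-\mathcal L_1\mathcal H^{-1}\mathcal L_1^*\mathcal Q_1\mathcal L_2$. Eliminating $u_1$ and $v$ leaves

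$$
(\mathcal R_2+\tilde{\mathcal L}^*\mathcal Q_2\tilde{\mathcal L})u_2=\tilde h,\qquad\|\tilde h\|\le C\|g\|.
$$

This operator is at least $L^{-1}I$, which proves the claim for $\mathcal D_1$. The same argument with $A_2,C_2,\hat Q_i,\hat R_i$ deleted proves it for $\mathcal D_0$.

For the data of the game, $h_1=h_2=h_3=0$. The equation for $u_1$ is then the follower's first-order condition. The last equation becomes $\mathcal R_2u_2+\tilde{\mathcal L}^*\mathcal Q_2\mathbf X=0$, the leader's first-order condition along that response. Both problems are uniformly convex, so the solution is the unique equilibrium.

Finally, $\mathcal S=\mathcal C\mathcal D_0^{-1}\mathcal J$, and direct multiplication gives $(I-\mathcal S)^{-1}=I+\mathcal C\mathcal D_1^{-1}\mathcal J$. Hence $\mathcal E(z)\le C\|z-z^*\|\le C\|F(z)-z\|$. ∎

**Proof of Theorem 3.1.**

*Step 1: least squares.* Give $\mathcal W$ the equivalent inner product $[w,w']=\langle\mathcal D_0w,\mathcal D_0w'\rangle$, and take adjoints with respect to it. Put $\mathcal C'w=\mathbb E[J^\top Hw]$. Then

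$$
[\mathcal D_0^{-1}\mathcal Jz,w']=\langle z,\mathcal C'w'\rangle.
$$

Thus $\mathcal S=\mathcal C\mathcal C'^*$, and $\mathcal S^*=\mathcal C'\mathcal C^*$ has the same form.

*Step 2: locality.* Let $\mathcal W_t$ be the closed subspace of tuples that vanish on $[0,t]$, including $y(0)=0$. Let $\Pi_t$ be the orthogonal projection onto it. For $j\le4n$, let $e^j$ be the tuple whose $y$ is constantly the $j$th basis vector and whose other entries vanish. Put $w^{t,j}=e^j-\Pi_te^j$. We claim that

$$
w\perp\mathcal W_t\quad\Longrightarrow\quad w=\sum_jy_j(t)\,w^{t,j}\ \text{ on }(t,T]. \tag{A.1}
$$

Indeed, let $\chi=\mathbf 1_{\{|y(t)|\le l\}}$ and $\hat w=\mathbf 1_{(t,T]}\,\chi\,\big(w-\sum_jy_j(t)w^{t,j}\big)$. The $y$-component of the bracket vanishes at time $t$, so $\hat w\in\mathcal W_t$. Multiplication by a bounded $\mathcal F_t$-measurable scalar preserves $\mathcal W_t$ and commutes with $H$ and $H_T$. Therefore

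$$
[\hat w,\hat w]=[w,\chi\hat w]-\sum_j[w^{t,j},\chi y_j(t)\hat w]=0.
$$

Letting $l\to\infty$ proves (A.1).

*Step 3: off-diagonal blocks.* Take a partition $\pi$ of $[0,T]$ into intervals $I_i=(t_i,t_{i+1}]$. If $z$ vanishes after $t_i$, then $w=\mathcal C'^*z$ is orthogonal to $\mathcal W_{t_i}$. By (A.1),

$$
(\mathcal Sz)(s)=\sum_j\mathbb E\big[y_j(t_i)\,\Gamma(s)w^{t_i,j}(s)\big],\qquad s\in I_i.
$$

This is the bounded map $z\mapsto y(t_i)\in L^2(\Omega)$ followed by an integral operator with a square-integrable kernel. Hence

$$
\|\mathbf 1_{I_i}\mathcal S\mathbf 1_{[0,t_i]}\|_{\rm HS}^2\le C\sum_j\mathbb E\int_{I_i}|w^{t_i,j}|^2ds.
$$

On $I_i$ the tuple $\Pi_{t_{i+1}}e^j$ vanishes, so there $w^{t_i,j}=e^j-(\Pi_{t_i}-\Pi_{t_{i+1}})e^j$. The projections $\Pi_{t_i}-\Pi_{t_{i+1}}$ are mutually orthogonal. Summing over $i$ gives

$$
\sum_i\|\mathbf 1_{I_i}\mathcal S\mathbf 1_{[0,t_i]}\|_{\rm HS}^2\le C\sum_j\big(T+[e^j,e^j]\big)\le C.
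$$

The same estimate holds for $\mathcal S^*$. Thus $K_\pi=\mathcal S-\sum_i\mathbf 1_{I_i}\mathcal S\mathbf 1_{I_i}$ satisfies $\|K_\pi\|_{\rm HS}\le C$ for every $\pi$.

*Step 4: the decomposition.* Along a subsequence of the dyadic partitions, $K_\pi$ converges weakly in the Hilbert–Schmidt class to some $K$. The operator $M=\mathcal S-K$ commutes with the indicator of every dyadic interval. It is therefore multiplication by a bounded matrix function.

Since $r_lz\to0$ weakly, any decomposition with compact $K$ satisfies $Mz=\lim r_l\mathcal S(r_lz)$. This proves uniqueness and $\|M\|\le\|\mathcal S\|$. It also gives

$$
\|(I-M)z\|=\lim_l\|(I-\mathcal S)r_lz\|\ge\|z\|/C.
$$

So the square matrices $I-M(t)$ have inverses bounded by $C$ for almost every $t$. Finally, $s_j(K)\le\|K\|_{\rm HS}\,j^{-1/2}$.

*Step 5: the case $\theta=1$.* Let $w=\mathcal D_0^{-1}\mathcal Jz$. Now $F$ does not involve the $Z_i$, and the stationarity conditions express the controls through $z$ and $y$. Thus

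$$
\mathcal Sz=M_0z+\mathbb E[\Gamma_0y],
$$

where $M_0$ is the matrix in the statement and $\Gamma_0$ is bounded. Define $w^0\in\mathcal W$ by $y^0(0)=0$, $\nu^0=0$ and

$$
u^0=-(R_1^{-1}\lambda_1,\ R_2^{-1}\lambda_2,\ R_1^{-1}\lambda'),
$$

$$
a^0=(A_2\beta+B_1u_1^0+B_2u_2^0,\ A_2\beta'+B_1v^0,\ -\tilde\lambda_1,\ -\tilde\lambda_2)=:\Lambda z.
$$

Since $z$ and $u^0$ do not enter the diffusion equations, substitution shows that $\mathcal D_0(w^0-w)$ is a bounded linear function of $(y^0,y^0(T))$. The map $z\mapsto(y^0,y^0(T))$ has the bounded kernel $\mathbf 1_{s<t}\Lambda(s)$. Hence $z\mapsto w-w^0$ is Hilbert–Schmidt.

The map $w\mapsto\mathbb E[\Gamma_0y]$ from $\mathcal W$ to $\mathbb L^2$ is also Hilbert–Schmidt, because its value at each time is a vector of functionals of norm at most $C$. So $z\mapsto\mathbb E[\Gamma_0(y-y^0)]$ has trace norm at most $C$. The remaining term is

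$$
\mathbb E[\Gamma_0(t)y^0(t)]=\int_0^t\mathbb E[\Gamma_0(t)\Lambda(s)]\,z(s)\,ds.
$$

The untruncated kernel $\mathbb E[\Gamma_0(t)\Lambda(s)]$ defines a product of two Hilbert–Schmidt operators through $L^2(\Omega)$, so (E1) applies. We obtain $s_j(\mathcal S-M_0)\le C/j$, and uniqueness gives $M=M_0$. ∎

**Proof of Lemma 3.2.** Let $\xi_1=r/\|r\|$, and obtain $\xi_{j+1}$ by orthonormalizing $\mathcal A\xi_j$ against $\xi_1,\dots,\xi_j$. If this process stops early, the span is invariant and contains $\mathcal A^{-1}r$. Otherwise, let $\delta$ be the distance from $r$ to the span of $\mathcal A\xi_1,\dots,\mathcal A\xi_N$; this is the GMRES residual. Computing the volume spanned by $r,\mathcal A\xi_1,\dots,\mathcal A\xi_N$ in two ways gives

$$
\delta\cdot\operatorname{vol}(\mathcal A\xi_1,\dots,\mathcal A\xi_N)=\|r\|\prod_{j=1}^N|\langle\mathcal A\xi_j,\xi_{j+1}\rangle|.
$$

The volume on the left is at least $\|\mathcal A^{-1}\|^{-N}$. The product on the right is the absolute determinant of the triangular matrix $(\langle K'\xi_j,\xi_{i+1}\rangle)_{i,j\le N}$. It is therefore at most $\prod_{j\le N}s_j(K')$. ∎

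**Proof of Theorem 3.3.** Let $\theta>0$ and $P=(I-M)^{-1}$. Apply Lemma 3.2 to $\mathcal A=(I-\mathcal S)P=I-KP$ and $r=F(0)$, and return $z=P\xi$. Then $F(z)-z=r-\mathcal A\xi$. After the evaluation of $F(0)$, each product costs one evaluation. So $N$ evaluations give a residual of at most $C^N((N-1)!)^{-\theta}\le(C'N^{-\theta})^N$.

Now let $\theta=0$. Take two solutions of (2.2) with $x=b=\sigma=0$, the second marked by a check. Itô's formula for $\langle Y_2,\check X\rangle+\langle Y_1,\check\Psi\rangle$ and the stationarity conditions give

$$
\langle z,\check\mu\rangle=\langle\mu_1,\check\beta\rangle+\langle\beta,\check\mu_1\rangle+\langle\mu_2,\check\beta'\rangle+\langle\beta',\check\mu_2\rangle-\mathfrak b,
$$

where

$$
\begin{aligned}
\mathfrak b={}&\mathbb E\int_0^T\big(\langle Q_2X+Q_1\Psi,\check X\rangle+\langle Q_1X,\check\Psi\rangle+\langle R_2u_2,\check u_2\rangle+\langle R_1v,\check u_1\rangle+\langle R_1u_1,\check v\rangle\big)dt\\
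&+\mathbb E\big[\langle G_2X+G_1\Psi,\check X\rangle+\langle G_1X,\check\Psi\rangle\big](T).
\end{aligned}
$$

The right side is symmetric in the two solutions, so $\mathcal T^{-1}\mathcal S$ is self-adjoint. Hence so is $\mathcal A=\mathcal T^{-1}(I-\mathcal S)$, and $\|\mathcal A\|,\|\mathcal A^{-1}\|\le C$. The update

$$
z\leftarrow z+C^{-2}\mathcal A\,\mathcal T^{-1}(F(z)-z)
$$

costs two evaluations once $F(0)$ is known. It multiplies $z-z^*$ by $I-C^{-2}\mathcal A^2$, whose norm is at most $1-C^{-4}$. Start it from $z=0$. ∎

**Proof of Proposition 3.4.** Let $C_0\ge1$ be a bound, valid on the whole class, for $\|P\|$, $\|P^{-1}\|$ and $\|K\|_{\rm HS}$. We first approximate $P\xi$ for a given unit vector $\xi$.

Split $[0,T]$ into intervals on each of which $\int|\xi|^2\le h$. Let $\gamma=\pm|\xi(\cdot)|$, with independent fair signs on the intervals. Apply $\mathcal S$ to $\gamma$ times each of the $p$ basis vectors and divide by $\gamma$. This gives a matrix function $\hat M$ on $\{\xi\ne0\}$, and independence of the signs yields

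$$
\mathbb E_{\rm seed}\int_0^T|\xi|^2|\hat M-M|^2dt\le h\|K\|_{\rm HS}^2.
$$

Let $\hat P(t)=(I-\hat M(t))^{-1}$ where this inverse exists and has norm at most $2C_0$, and let $\hat P(t)=0$ elsewhere. In both cases $|\hat P-P|\le2C_0^2|\hat M-M|$ on $\{\xi\neq0\}$; in the second case this holds because $|\hat M-M|>1/(2C_0)$. Thus

$$
\mathbb E_{\rm seed}\|\hat P\xi-P\xi\|^2\le4C_0^6h.
$$

Run $N$ steps of the process in Lemma 3.2, replacing each $P\xi_j$ by such an approximation $z_j$. Each step costs $p+1$ evaluations. The run coincides with exact GMRES for $(I-\mathcal S)P'$, where

$$
P'=P+\sum_j\langle\,\cdot\,,\xi_j\rangle(z_j-P\xi_j).
$$

For $h=\delta/(16C_0^8N)$, Markov's inequality gives $\|P'-P\|_{\rm HS}\le1/(2C_0)$ with probability at least $1-\delta$. On this event, $(I-\mathcal S)P'$ has an inverse of norm at most $C$ and differs from $I$ by an operator of Hilbert–Schmidt norm at most $C$. Apply Lemma 3.2 and return the corresponding combination of the $z_j$. ∎

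## Appendix B. The Proofs of the Lower Bounds

**Proof of Proposition 4.1.** Put $\tau=T/2$ and $\ell(t)=\int_t^T\tilde\lambda\,ds$. In each case the $\phi_j$ are normalized indicators of disjoint intervals, which we call cells. Since (4.1) is uniquely solvable, it suffices to exhibit a solution.

*Step 1: a formula for matrix coefficients.* Let $A_1=0$ and $D=\kappa\mathbf 1_{[0,\tau]}$ with $\kappa\in\{0,1\}$. Let $B=0$ on $[0,\tau]$. For $t>\tau$, let $B(t)$ be an $\mathcal F_\tau$-measurable sign with mean zero. Define $V:L^2(0,T)\to L^2(\Omega)$ by

$$
V\psi=\int_0^TD\psi\,dW+\int_0^TB\psi\,dt,
$$

and set

$$
\alpha=\frac1{1+\tau+\kappa},\qquad\xi=-\alpha V(\lambda-f),\qquad x_T=-\frac1{1+\tau}\int_\tau^T\ell\,dt.
$$

Take $Y(t)=\mathbb E[\xi\mid\mathcal F_t]+x_T+\ell(t)$, let $Z$ be the martingale integrand of $\xi$, and put $u=-\lambda-BY-DZ$. Since $\xi$ is centered and $\mathcal F_\tau$-measurable, the forward equation gives

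$$
X(T)=-V(\lambda-f)-\int_\tau^TY\,dt-\kappa\xi=\xi+x_T=Y(T).
$$

So this is the solution. Taking expectations,

$$
\mathbb Eu=-\lambda-V^*\xi=-\lambda+\alpha V^*V(\lambda-f),\qquad\mathbb EX(t)=-\int_\tau^{t\vee\tau}(x_T+\ell)\,ds. \tag{B.1}
$$

It remains to choose the signs so that $\alpha V^*V=\mathcal G+\epsilon\hat k$.

*Step 2: the case $\theta=1$.* Take $\kappa=0$, and divide $(\tau,T]$ into $2d$ cells of length $h=\tau/(2d)$. Let $k'$ have entries $\sin(\pi k_{ij}/2)$. The operator norm is submultiplicative for entrywise products, so

$$
\|k'\|\le\sinh(\pi\|k\|/2)\le\sinh(\pi/4)<1.
$$

Hence there is a centered $\mathcal F_\tau$-measurable Gaussian vector $\gamma\in\mathbb R^{2d}$ with covariance $I+\widehat{k'}$. Put $B=\operatorname{sign}\gamma_j$ on the $j$th cell. By the identity

$$
\mathbb E[\operatorname{sign}\gamma_i\operatorname{sign}\gamma_j]=\tfrac2\pi\arcsin\mathbb E[\gamma_i\gamma_j],
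$$

these signs have covariance $I+\hat k$. Thus $V^*V=h(\Pi+\hat k)$, where $\Pi$ is the projection onto the span of the $\phi_j$. Take $\mathcal G=\alpha h\Pi$ and $\epsilon=\alpha h$.

*Step 3: the case $\theta=1/2$.* Take $\kappa=1$ and $h=\tau/d$. Place cells $1,\dots,d$ in $[0,\tau]$ and cells $d+1,\dots,2d$ in $(\tau,T]$. Choose orthonormal $\psi_1,\dots,\psi_d\in L^2(0,\tau)$ orthogonal to the $\phi_i$. With $\Phi$ the standard normal distribution function, put, for $i\le d$,

$$
\eta_i=\int_0^\tau\phi_i\,dW,\qquad\eta_i'=\Phi^{-1}\Big(2\Phi\Big(\Big|\int_0^\tau\psi_i\,dW\Big|\Big)-1\Big).
$$

These are $2d$ independent standard normal variables. Hence

$$
\gamma=k\eta+(I-kk^\top)^{1/2}\eta'
$$

is a standard Gaussian vector. Put $B=\operatorname{sign}\gamma_j$ on cell $d+j$. The signs are independent, and

$$
\mathbb E[\eta_i\operatorname{sign}\gamma_j]=\sqrt{2/\pi}\,k_{ji}.
$$

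Let $\psi\in L^2(0,\tau)$ be orthogonal to the $\phi_i$. Changing the signs of $\int\psi\,dW$ and all $\int\psi_i\,dW$ preserves their joint law with $\eta$, and leaves $\gamma$ unchanged. So $\mathbb E[\operatorname{sign}\gamma_j\int\psi\,dW]=0$. Therefore

$$
V^*V=\mathbf 1_{[0,\tau]}+h\,\mathbf 1_{(\tau,T]}\Pi+\sqrt{2h/\pi}\;\hat k.
$$

Take $\mathcal G=\alpha(\mathbf 1_{[0,\tau]}+h\mathbf 1_{(\tau,T]}\Pi)$ and $\epsilon=\alpha\sqrt{2h/\pi}$.

*Step 4: the case $\theta=0$.* Let $B=0$ and $D=\mathbf 1_{[0,\tau]}$, and divide $[0,\tau]$ into $2d$ equal cells. Let $U\psi=\int_0^\tau\psi\,dW$, an isometry on $L^2(0,\tau)$. Put

$$
\epsilon=\tfrac12\min(1,\tau),\qquad\mathcal N=\operatorname{artanh}(2\epsilon\hat k),\qquad A_1(t)=\mathbf 1_{t>\tau}\,\tau^{-1}U\mathcal NU^*.
$$

Since $\|\mathcal N\|\le\operatorname{artanh}\epsilon\le\tau$, assumption (H1′) holds. The operator $A_1(t)$ is self-adjoint and annihilates constants.

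Suppose $u+f$ equals a deterministic function $\psi$ on $[0,\tau]$. Then

$$
X(T)=Ue^{\mathcal N}\psi,\qquad Y(\tau)=Ue^{2\mathcal N}\psi+\ell(\tau),\qquad Z=e^{2\mathcal N}\psi\ \text{ on }[0,\tau].
$$

The stationarity condition holds on $[0,\tau]$ if $(I+e^{2\mathcal N})\psi=f-\lambda$. For this $\psi$,

$$
Z=\tfrac12(I+\tanh\mathcal N)(f-\lambda)=(\tfrac12I+\epsilon\hat k)(f-\lambda).
$$

After $\tau$ we have $u=-\lambda$. This proves (4.2) with $\mathcal G=\frac12\mathbf 1_{[0,\tau]}$, and $\mathbb EX=0$.

In all three cases $\|b\|+\|\sigma\|=1$, and the coefficients have norm at most 1. ∎

**Proof of Lemma 4.2.** Treat the output as a query in round $N+1$. By revealing more, we may assume that after round $j$ the procedure knows exactly the restriction of $\hat k$ to

$$
E_j=E_j'\oplus E_j''\subset\mathbb R^d\oplus\mathbb R^d,\qquad\dim E_j'=\dim E_j''=qj.
$$

The spaces increase, and $E_{j+1}$ is determined by the first $j$ rounds.

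Given those rounds, the compression of $8\sqrt d\,k$ from $E_j'^\perp$ to $E_j''^\perp$ is a standard Gaussian matrix. This follows by induction: in orthonormal bases determined by the past, each round reveals only some rows and columns of the previous compression.

Fix $0\le j\le N$, and put

$$
U=E_{j+1}\ominus E_j,\qquad H=\mathbb R\mathbf e+E_{j+1}+\hat kE_j.
$$

Both spaces split along $\mathbb R^d\oplus\mathbb R^d$ and are determined by the first $j$ rounds. Each part of $H$ has dimension at most $2q(j+1)\le0.02d$. Conditionally on the past, each of the two nonzero blocks of $8\sqrt d\,P_{H^\perp}\hat k|_U$ is thus a standard Gaussian matrix with $q\le0.01d$ columns and at least $0.98d$ rows. Apply (E2) with $t=0.38\sqrt d$. Outside an event of probability $2e^{-d/14}$,

$$
|P_{H^\perp}\hat ky|\ge|y|/16\qquad\text{for all }y\in U. \tag{B.2}
$$

Also $\|k\|\le1/2$ outside an event of probability $e^{-2d}$. Assume that all these bounds hold.

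Let $\mathcal A=\Delta-\epsilon\hat k$, so that $\|\mathcal A\|\le5/2$, and let $\delta_j=\operatorname{dist}(\mathbf e,\mathcal AE_j)$. Take $y_0\in E_j$ and $y\in U$, and put $r=\mathbf e-\mathcal A(y_0+y)$. The vectors $\mathbf e$, $\Delta(y_0+y)$ and $\hat ky_0$ lie in $H$. So (B.2) gives $|r|\ge\epsilon|y|/16$, and

$$
\delta_j\le|r|+\tfrac52|y|\le(1+40/\epsilon)\,|r|\le41|r|/\epsilon.
$$

Thus $\delta_{j+1}\ge\epsilon\delta_j/41$. Since $\delta_0=1$ and $\zeta\in E_{N+1}$, the lemma follows. ∎

**Proof of Theorem 4.3.** The upper bounds follow from Theorem 3.3 and Lemma 2.1.

For the lower bounds, use Proposition 4.1 with $d=100q(N+2)$. The data supplied to the method do not depend on $k$. For $M$, this holds because $k$ changes $\mathcal S$ only by a finite-rank operator. Each evaluation of $F$ can be computed from one product with $\hat k$. When $\|k\|>1/2$, define the answers by the same formulas.

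At the fixed point, $\lambda_2^*=\mathbb Eu_2^*$. So (4.2) gives

$$
(2I-\mathcal G-\epsilon\hat k)(f-\mathbb Eu_2^*)=2f.
$$

The projection $\Pi$ onto the span of the $\phi_j$ commutes with $\mathcal G$ and $\hat k$. Hence $\zeta^*=\frac12\Pi(f-\mathbb Eu_2^*)$ solves

$$
(\Delta-\epsilon\hat k)\zeta^*=\mathbf e,\qquad\Delta=\operatorname{diag}\big((2-g_1)I,(2-g_2)I\big).
$$

Fix the seed, and let $z$ be the output. One more evaluation gives $\zeta=\frac12\Pi(f-\mathbb Eu_2^z)$. Choose $k$ at random as in Lemma 4.2, and apply that lemma with $N+1$ rounds. Outside an event of probability $3(N+2)e^{-7(N+2)}<0.01$, we have $\|k\|\le1/2$ and

$$
\mathcal E(z)\ge2|\zeta-\zeta^*|\ge\tfrac45(\epsilon/41)^{N+2}. \tag{B.3}
$$

By Fubini's theorem, some $k$ with $\|k\|\le1/2$ satisfies (B.3) with probability at least $0.99$ over the seed. Since $\epsilon\ge c(300qN)^{-\theta}$, both assertions follow after decreasing $c$. ∎

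**Proof of Theorem 4.4.** Divide each half of $[0,T]$ into windows of lengths $\tau_l=\tau/(l(l+1))$, $l\ge1$. In the $l$th pair of windows, carry out Step 2 or Step 3 above with dimension $d_l=2^l$ and a matrix $k_l$. Use only the Brownian increments of the $l$th window of $[0,\tau]$. Take $f=\sum_l2^{-l}\phi^{(l)}_{2d_l}$.

Formula (B.1) still applies, and $V^*V$ is block diagonal by independence. So (4.2) holds with $\sum_l\epsilon_l\hat k_l$ in place of $\epsilon\hat k$, where $\epsilon_l\asymp(\tau_l/d_l)^\theta$. This sum is compact, so $M$ does not depend on the matrices.

Choose the $k_l$ independently as in Lemma 4.2. The event that all $\|k_l\|\le1/2$ has probability at least $\prod_l(1-e^{-2d_l})>0$, and on it the game belongs to $\mathfrak G_\theta$. Given $N$, take the least $l$ with $d_l\ge100q(N+2)$. Condition on the seed and the other matrices, and apply the argument for (B.3) to block $l$. On the event just described, apart from a set of probability at most $3(N+2)e^{-7(N+2)}$,

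$$
\mathcal E(z_N)\ge2^{-l}\cdot\tfrac45(\epsilon_l/41)^{N+2}=\exp\big(-\theta N\log N-O(N\log\log N)\big).
$$

These probabilities are summable. The Borel–Cantelli lemma and Fubini's theorem give one admissible sequence $(k_l)$ for which, for almost every seed, this bound holds for all large $N$. ∎
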